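# HOW FAR IS THE ASYMMETRIC ASSIGNMENT POLYTOPE FROM ITS LINEAR RELAXATION?

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear relaxation of the asymmetric assignment problem on $n$ nodes consists of the degree constraints and the 2-cycle inequalities. We prove that each of its points lies within $\ell_1$-distance $n/5$ of the monotone asymmetric assignment polytope. The bound is attained whenever 5 divides $n$. Among half-integral points, it is attained exactly by those whose support is 2-regular and splits into closed alternating trails of length five. For the asymmetric assignment polytope itself the distance is at most $2n/5+2$, and the cost of an optimal assignment exceeds the linear programming bound by at most $n/5+1$ times the range of the costs. The coefficients of $n$ are best possible.

Key words: Asymmetric Assignment Problem, Closed Alternating Trails, Integrality Gap, Petersen Graph

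## 1. Introduction

Consider the complete loopless digraph $G=(N,A)$ on $n\ge3$ nodes. The *reverse* of $a=(i,j)$ is $\bar a=(j,i)$. We split each node $i$ into two *vertices* $i^+,i^-$, and call $i^+$ and $j^-$ the *ends* of $(i,j)$. Let $V$ be the set of these $2n$ vertices, $\delta(v)$ the set of arcs with end $v$, and $x(S)=\sum_{a\in S}x_a$. The *asymmetric assignment problem* is to minimize $cx$ over the 0-1 solutions of

$$x(\delta(v))=1,\qquad v\in V, \tag{1}$$

$$x_a+x_{\bar a}\le1,\qquad a\in A. \tag{2}$$

These solutions, the *asymmetric assignments*, are the spanning unions of node-disjoint directed cycles of length at least three. Let $P$ be their convex hull and $Q$ the set of all nonnegative solutions of (1), (2). Replacing "=" by "$\le$" in (1) gives the monotone polytopes $\tilde P\subseteq\tilde Q$.

Two distinct arcs *conflict* if they share an end or are reverses of each other. The integer points of $\tilde Q$ are the incidence vectors $\chi^M$ of the conflict-free arc sets $M$, called *asymmetric partial assignments* (APA's).

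Balas [1987] derived facets of $\tilde P$ and $P$ from the odd holes of the conflict graph, which appear in $G$ as odd *closed alternating trails* (CAT's). The shortest ones, which we call *5-CAT's*, have the form

$$T=((i,j),(k,j),(k,l),(l,k),(i,k)) \tag{3}$$

with $i,j,k,l$ distinct. Cyclically consecutive arcs of $T$ conflict, so $x(T)\le2$ is valid for $\tilde P$.

Balas expected his inequalities to improve the bounds given by linear programming. We ask how much room for improvement there is: *how far can a point of the relaxation be from the integer hull?* This concerns all valid inequalities at once, and no complete list of facets is known. Nevertheless the constant can be determined exactly, and the 5-CAT's alone account for it.

Our main result is that for every $w\ge0$,

$$\max_{x\in\tilde Q}wx-\max_{x\in\tilde P}wx\ \le\ \frac1{10}\Big(\sum_i\max_jw_{ij}+\sum_j\max_iw_{ij}\Big).$$

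It follows that every point of $\tilde Q$ is within $\ell_1$-distance $n/5$ of $\tilde P$. This is sharp when 5 divides $n$.

Section 2 studies five-colorings of digraphs with indegrees and outdegrees at most two. Section 3 reduces an arbitrary fractional point to such digraphs, proves the main result, and identifies the farthest half-integral points. Section 4 passes from $\tilde P$ to $P$. Section 5 compares the results with the literature.

## 2. Sparse Arc Sets and Their Colorings

Call $Z\subseteq A$ *sparse* if $|Z\cap\delta(v)|\le2$ for all $v$.

Regard each 2-cycle of a sparse set $Z$ as an undirected edge. These edges form node-disjoint paths and cycles. The arcs belonging to one such path or cycle form a *ladder*. Choosing a direction of traversal divides a ladder into *forward* and *backward* arcs. Each of the two classes is an APA, and arcs of different ladders do not conflict.

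A *port* is a vertex that is an end of exactly one ladder arc. The ladder of a path $i_0,\dots,i_\ell$ has the forward ports $i_0^+,i_\ell^-$ and the backward ports $i_0^-,i_\ell^+$. The ladder of a cycle has no ports.

The remaining arcs of $Z$ are *plain*. As edges on $V$, they form vertex-disjoint paths and even cycles, called *threads*. A thread can meet a ladder only at an extremity of the thread, which is then a port. A plain arc conflicts with at most two arcs of $Z$.

We use the colors $1,\dots,5$. A *pair* is a set of two colors.

**Proposition 2.1.** The arcs of a sparse set $Z$ can be assigned pairs so that conflicting arcs receive disjoint pairs.

*Proof.* We need two facts about pairs.

(a) *Let $C,C'$ be pairs. One can insert $r$ pairs between them so that consecutive pairs are disjoint, provided that $r=1$ and $C\cap C'\ne\emptyset$, or $r=2$ and $C\ne C'$, or $r\ge3$.*

Any such sequence can be lengthened by two terms, by stepping back and forth. Up to renaming the colors, it therefore suffices to exhibit the following sequences.

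- Equal pairs: $12,34,12$ and $12,34,15,23,45,12$.
- One common color: $12,45,13$ and $12,34,25,13$.
- Disjoint pairs: $12,34$ and $12,45,23,15,34$.

(b) *For any pairs $C_1,C_2,D_1,D_2$, there are disjoint pairs $F,B$ such that $F$ meets $C_1$ and $C_2$, and $B$ meets $D_1$ and $D_2$.*

If $C_1$ meets $C_2$, let $F_0$ consist of one common color. Otherwise four pairs meet both, and we let $F_0$ be one of them other than $D_1,D_2$. In either case neither $D_i$ is contained in $F_0$. Form $B_0$ by taking a color from each $D_i\setminus F_0$, and enlarge $F_0,B_0$ to disjoint pairs. This proves (b).

We give all forward arcs of a ladder one pair $F$, and all its backward arcs a disjoint pair $B$. Each port inherits the pair of its ladder arc. A thread with at most one port can then be colored by alternating two disjoint pairs. By (a), a thread joining two ports imposes a condition only if it has one arc, when the two pairs must meet, or two arcs, when they must differ.

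These conditions hold automatically if the two ports belong to the same ladder. Since there are no loops, a single arc joining them is $(i_0,i_\ell)$ or $(i_\ell,i_0)$, and its two ports have the same pair. A thread of two arcs joins $i_0^+$ to $i_\ell^+$ or $i_0^-$ to $i_\ell^-$, and these ports have different pairs.

Now color the ladders one at a time. Suppose a port of the current ladder is joined by a thread to a port of an earlier ladder, with pair $C$. If the thread has one arc, require the new pair to meet $C$. If it has two arcs, require the new pair to meet some fixed pair disjoint from $C$. There are at most two requirements on $F$ and two on $B$, so (b) applies. ∎

Let $\alpha(Z)$ be the largest size of an APA contained in $Z$.

**Proposition 2.2.** Every sparse set $Z$ satisfies $\alpha(Z)\ge2|Z|/5$. Equality holds if and only if $Z$ is a union of arc-disjoint 5-CAT's.

*Proof.* The five color classes of Proposition 2.1 are APA's of total size $2|Z|$, which gives the inequality. A union of arc-disjoint 5-CAT's clearly attains it.

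For the converse we use induction on $|Z|$. Let $Z\neq\emptyset$ and $\alpha(Z)=2|Z|/5$. For a nonempty APA $I\subseteq Z$, let $\Gamma(I)$ consist of $I$ and the arcs of $Z$ conflicting with an arc of $I$. Since $\alpha(Z)\ge|I|+\alpha(Z\setminus\Gamma(I))$,

$$|\Gamma(I)|\ge5|I|/2. \tag{4}$$

If equality holds in (4), then by induction $Z\setminus\Gamma(I)$ is a union of arc-disjoint 5-CAT's.

Suppose $Z$ contains the trail (3). By sparseness, $I=\{(k,j),(i,k)\}$ has $\Gamma(I)=T$, and we are done. So assume that $Z$ contains no 5-CAT. Equality in (4) then forces $\Gamma(I)=Z$. We derive a contradiction.

First, the conflict graph on $Z$ has no cycle of length 3 or 5. Each arc has at most one conflict of each type: common tail, common head, and reversal. An odd cycle must therefore use a reversal. In a triangle, the third arc would be a loop. A 5-cycle with two reversals has consecutive arcs $\bar f,f,g,\bar g$, where $f,g$ share an end. Then $\bar f,\bar g$ also share an end, and they form a triangle with the fifth arc. In a 5-cycle with one reversal, the other conflicts alternate between tails and heads, which gives (3).

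By (4), $|\Gamma(I)|\ge3$ when $|I|=1$. Also

$$|\Gamma(I)|\ge6\quad\text{when }|I|=2, \tag{5}$$

for otherwise $|Z|=5$, the conflict graph is bipartite, and $\alpha(Z)\ge3$. These two bounds show that every thread joins two ports and has at most two arcs. In particular, $Z$ has a ladder.

Choose a ladder with the smallest number $\ell$ of 2-cycles. Let $s$ and $t$ be the numbers of plain arcs at its forward and backward ports, respectively. We may assume $t\le s\le2$. No plain arc is counted in both $s$ and $t$, since it would be a loop.

The backward arcs and the $s$ plain arcs form an APA $I$ with $|I|=\ell+s$ and $|\Gamma(I)|\le2\ell+2s+t$. By (4), $\ell+s\le2t$. Three cases remain.

- If $\ell=s=t=1$, then $I$ violates (5).
- If $\ell=1$ and $s=t=2$, the two plain arcs at the forward ports both conflict with the forward arc, so they violate (5).
- If $\ell=s=t=2$, equality holds in (4), so $|Z|=10$. By the choice of $\ell$ there is no room for a second ladder, so six arcs are plain. But four ports allow only two threads, each with at most two arcs.

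Each case is impossible. ∎

The rounding in Section 3 produces integer vectors in which a 2-cycle may carry three units. For such a vector $z$, call an arc $f$ *critical* if $z_f=1$ and $z_{\bar f}=2$. The next proposition shows that a color lost by a critical arc can be recovered on a neighboring arc.

**Proposition 2.3.** Let $w\ge0$, and let $z\in\{0,1,2\}^A$ satisfy $z(\delta(v))\le2$ for all $v$ and $z_a+z_{\bar a}\le3$ for all $a$. For an end $v$ of a critical arc $f$, let $\gamma_v$ be the weight of the other arc at $v$ in the support of $z$, or $0$ if there is none. Then the support of $z$ contains an APA $M$ with

$$5w(M)\ \ge\ 2wz-\frac12\sum_{f\text{ critical}}\ \sum_{v\text{ end of }f}(w_f-\gamma_v). \tag{6}$$

*Proof.* Let $\varphi$ be a coloring of $Z=\{a:z_a=1\}$ as in Proposition 2.1. Every critical arc $f$ is plain in $Z$. If another arc $g\in Z$ shares an end with $f$, then $\bar g$ shares an end with $\bar f$, so $z_{\bar g}=0$. Thus $g$ is plain and is not critical.

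Give each thread a direction, and consider the total weight of the successors of its critical arcs. The totals for the two directions add up to the sum of $\gamma_v$ over the ends of those critical arcs. Choose the direction with the larger total.

We now modify $\varphi$ simultaneously for all critical arcs $f$. If $f$ has no successor, it keeps one of its colors. Otherwise let $g$ be its successor. Let $h$ be the other arc of $Z$ at the end of $g$ not shared with $f$; if there is none, put $h=f$. The pairs $\varphi(f)$ and $\varphi(h)$ both avoid $\varphi(g)$, so they intersect. Give $f$ one color of $\varphi(f)\cap\varphi(h)$, and give $g$ the three colors outside $\varphi(h)$.

Only these successors $g$ acquire new colors. Such an arc conflicts only with $f$ and $h$, and neither of them is the successor of a critical arc. Their new color sets therefore lie in $\varphi(h)$, and conflicting arcs still have disjoint color sets.

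An arc with $z_a=2$ conflicts with nothing in the support except possibly its reverse, which is critical and now has one color. So it can be given four colors.

The five color classes are APA's. Their total weight is $2wz$, minus the weight of the critical arcs, plus the weight of their successors. The heaviest class satisfies (6). ∎

## 3. The Distance to the Monotone Polytope $\tilde P$

Fix $x\in\tilde Q$ and $w\ge0$, and put $m_v=\max\{w_a:a\in\delta(v)\}$. For each $v$, add to $\delta(v)$ a private *slack element* with weight $0$ and $x$-value $1-x(\delta(v))$. Call the enlarged set $\delta^\circ(v)$, so that $x(\delta^\circ(v))=1$.

Call an arc $e$ *large* if $x_e>1/2$, and let $L$ be the set of reverses of large arcs. No two large arcs share an end, so no two arcs of $L$ do. By (2), $x_f<1/2$ for $f\in L$.

For an end $v$ of $f\in L$, let $\theta_v$ be the largest number for which

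$$U_v=\{a\in\delta^\circ(v)\setminus\{f\}:w_a\ge\theta_v\}$$

satisfies $x(U_v)\ge1/2$. It exists because $1-x_f>1/2$, and $0\le\theta_v\le m_v$. The subset $U'_v=\{a\in U_v:w_a>\theta_v\}$ satisfies $x(U'_v)<1/2$.

**Proposition 3.1.** There is a random nonnegative integer vector $z$, indexed by the arcs and slack elements, with $\mathbb Ez=2x$ and with the following properties in every outcome:

(i) $z(\delta^\circ(v))=2$ for every $v$;

(ii) $z_a\in\{1,2\}$ for large arcs, and $z_a\in\{0,1\}$ for all other arcs;

(iii) $z(U_v)\ge1$ and $z(U'_v)\le1$ for every end $v$ of an arc of $L$.

*Proof.* The singletons, together with the sets $\delta^\circ(v),U_v,U'_v$ for vertices $v=i^+$, form a laminar family. So do the corresponding sets for vertices $v=i^-$. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver [2003], Theorem 41.11). Hence the constraints

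$$\lfloor2x(S)\rfloor\le z(S)\le\lceil2x(S)\rceil,$$

for all these sets $S$, define an integral polytope. It contains $2x$. Writing $2x$ as a convex combination of its extreme points gives the required distribution. ∎

**Theorem 3.2.** For every $x\in\tilde Q$ and $w\ge0$, the support of $x$ contains an APA $M$ with

$$w(M)\ \ge\ wx-\frac1{10}\sum_{v\in V}m_v. \tag{7}$$

For rational data, $M$ can be found in polynomial time.

*Proof.* Take $z$ from Proposition 3.1. Its restriction to $A$ satisfies the hypotheses of Proposition 2.3, its support lies in that of $x$, and its critical arcs belong to $L$. Define

$$R_v=\sum_{a\in\delta^\circ(v)}(m_v-w_a)z_a .$$

Every term of this sum is nonnegative. Since each arc has two ends,

$$\sum_{v\in V}\mathbb ER_v=2\sum_{v\in V}m_v-4wx. \tag{8}$$

We charge the loss in (6) to these quantities.

Fix $f\in L$. Let $X$ be the event that $f$ is critical, and $Y$ the event that $z_f=0$ and $z_{\bar f}=1$. These events are disjoint, and by (ii),

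$$z_f+z_{\bar f}-2=\mathbf 1_X-\mathbf 1_Y.$$

Taking expectations and using (2), we obtain

$$\Pr(X)\le\Pr(Y). \tag{9}$$

Let $v$ be an end of $f$. On $X$, exactly one unit of $z$ lies in $\delta^\circ(v)\setminus\{f\}$. Its weight is $\gamma_v$, and by (iii) it lies in $U_v$. Thus on $X$ we have both

$$m_v-\gamma_v\le R_v\qquad\text{and}\qquad m_v-\gamma_v\le m_v-\theta_v.$$

On $Y$, two units lie in $\delta^\circ(v)\setminus\{f\}$, and at most one of them lies in $U'_v$. Thus $R_v\ge m_v-\theta_v$ on $Y$. Using $w_f\le m_v$ and then (9),

$$\begin{aligned}
2\,\mathbb E[(w_f-\gamma_v)\mathbf 1_X]
&\le\mathbb E[R_v\mathbf 1_X]+(m_v-\theta_v)\Pr(X)\\
&\le\mathbb E[R_v\mathbf 1_X]+\mathbb E[R_v\mathbf 1_Y]\\
&\le\mathbb ER_v .
\end{aligned}$$

Let $M_z$ be the APA given by Proposition 2.3. Each vertex is an end of at most one arc of $L$, so (6) and (8) give

$$5\,\mathbb Ew(M_z)\ \ge\ 4wx-\frac14\sum_v\mathbb ER_v\ =\ 5wx-\frac12\sum_vm_v .$$

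Hence some outcome satisfies (7).

The polytope in Proposition 3.1 has polynomially many constraints. A decomposition of $2x$ into polynomially many of its extreme points can therefore be computed in polynomial time (Grötschel, Lovász and Schrijver [1988]). The proofs of Propositions 2.1 and 2.3 are constructive, so we can compute every $M_z$ and keep the best. ∎

**Corollary 3.3.** For every $x\in\tilde Q$ there is $y\in\tilde P$ with $y\le x$ such that, for all $I,J\subseteq N$,

$$\sum_{(i,j)\in A:\ i\in I,\ j\in J}(x_{ij}-y_{ij})\ \le\ \frac{|I|+|J|}{10}. \tag{10}$$

In particular, $\|x-y\|_1\le n/5$.

*Proof.* Let $S_v$ be the set of nonnegative vectors supported on $\delta(v)$ with sum at most $1/10$. Put $H=\tilde P+\sum_vS_v$. Theorem 3.2 says that $wx\le\max\{wh:h\in H\}$ for all $w\ge0$.

This extends to arbitrary $w$. Replacing its negative entries by zero does not decrease the left side. It does not change the right side, since each summand of $H$ is down-monotone in the nonnegative orthant.

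Therefore $x\in H$, say $x=y+\sum_vr^v$ with $y\in\tilde P$ and $r^v\in S_v$. Only the vectors $r^{i^+}$ with $i\in I$ and $r^{j^-}$ with $j\in J$ contribute to the sum in (10). ∎

For a large class of points, the loss can be spread proportionally over the arcs.

**Corollary 3.4.** Let $x\in\tilde Q$ satisfy $x_{\bar a}=0$ whenever $x_a>1/2$. This holds, for instance, if $x$ is half-integral. Then $\frac45x\in\tilde P$. For $n\ge4$ the factor $4/5$ is best possible.

*Proof.* No arc is ever critical, so (6) gives $\mathbb Ew(M_z)\ge\frac45wx$ for every $w\ge0$. Since $\tilde P$ is down-monotone, $\frac45x\in\tilde P$. For sharpness take $x=\frac12\chi^T$, where $T$ is a 5-CAT. ∎

**Theorem 3.5.** A half-integral point $x\in\tilde Q$ has $\ell_1$-distance exactly $n/5$ from $\tilde P$ if and only if $x=\frac12\chi^Z$, where $|Z|=2n$ and $Z$ is a union of arc-disjoint 5-CAT's.

Such a point exists whenever 5 divides $n$. It can be chosen to satisfy (1) and all subtour elimination inequalities.

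*Proof.* Suppose $x$ has the stated form. Then $x(Z)=n$, whereas $y(Z)\le4n/5$ for all $y\in\tilde P$. By Corollary 3.3 the distance is exactly $n/5$.

Conversely, let $Z=\{a:x_a=1/2\}$ and $W=\{a:x_a=1\}$. The arcs of $W$ conflict with nothing in the support of $x$. By Proposition 2.1, the point $y=\chi^W+\frac25\chi^Z$ lies in $\tilde P$, and $\|x-y\|_1=|Z|/10$. Distance $n/5$ thus requires $|Z|=2n$ and $W=\emptyset$.

If $Z$ is not a union of arc-disjoint 5-CAT's, Proposition 2.2 gives an APA $M\subseteq Z$ with $|M|>4n/5$. The point $\frac56y+\frac16\chi^M$ of $\tilde P$ is at most $x$ and has coordinate sum greater than $4n/5$. Its distance from $x$ is less than $n/5$.

For existence, let $n=5k$ and name the nodes $1_t,\dots,5_t$, with $t$ taken modulo $k$. Let $Z$ be the union of the trails

$$((1_t,2_t),(3_t,2_t),(3_t,5_{t-1}),(5_{t-1},3_t),(1_t,3_t)),$$

$$((2_t,1_t),(4_t,1_t),(4_t,5_t),(5_t,4_t),(2_t,4_t)).$$

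These are $2k$ arc-disjoint 5-CAT's, and every node has indegree and outdegree two. Hence $\frac12\chi^Z\in Q$.

Given (1), the subtour elimination inequalities require at least two arcs of $Z$ to leave each nonempty proper node set $S$. The set $Z$ contains the arc-disjoint directed cycles

$$\cdots,3_t,2_t,4_t,5_t,3_{t+1},\cdots\qquad\text{and}\qquad\cdots,3_{t+1},5_t,4_t,1_t,3_t,\cdots .$$

If $S$ separates two of the nodes common to these cycles, each cycle leaves $S$. Otherwise $S$ or its complement consists only of nodes $1_t,2_t$. Every nonempty subset of $\{1_t,2_t\}$ has two entering and two leaving arcs, and no arc of $Z$ joins two such sets with different $t$. So at least two arcs leave $S$ in this case too. ∎

## 4. The Distance to the Polytope $P$

Let $M$ be an APA, and let $N_0(M)$ be the set of nodes on no cycle of $M$. On $N_0(M)$, the arcs of $M$ form disjoint directed paths, where an isolated node counts as a path.

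If $N_0(M)$ is empty, $M$ is an asymmetric assignment. If $|N_0(M)|\ge3$, joining the paths into one cycle extends $M$ to an asymmetric assignment. If $|N_0(M)|$ is 1 or 2, then $M$ has a cycle, and deleting one of its arcs brings us to the previous case. Thus *every APA can be completed to an asymmetric assignment after deleting at most one arc.*

**Theorem 4.1.** Every point of $Q$ is within $\ell_1$-distance $2n/5+2$ of $P$. If 5 divides $n$, some point of $Q$ satisfying all subtour elimination inequalities has distance at least $2n/5$ from $P$.

*Proof.* All points of $Q$ have coordinate sum $n$. Hence for $x\in Q$ and $p\in P$,

$$\|x-p\|_1=2\sum_a(x_a-p_a)^+ .$$

Take $y$ from Corollary 3.3, write it as a convex combination of APA's, and complete each of them. The resulting $p\in P$ satisfies $\sum_a(y_a-p_a)^+\le1$. Therefore $\sum_a(x_a-p_a)^+\le n/5+1$.

For the point constructed in Theorem 3.5, $x(Z)-p(Z)\ge n/5$ for every $p\in P$. ∎

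**Corollary 4.2.** Let $c$ be a rational cost vector, $\Delta=\max_ac_a-\min_ac_a$, and $\mathrm{LP}=\min\{cx:x\in Q\}$. One can find in polynomial time an asymmetric assignment of cost at most

$$\mathrm{LP}+(n/5+1)\Delta .$$

For costs in $[1,K]$, the largest ratio of the integer optimum to $\mathrm{LP}$ is at most $(K+4)/5+(K-1)/n$. It is at least $(K+4)/5$ when 5 divides $n$. No triangle inequality is assumed.

*Proof.* Apply Theorem 3.2 to an optimal $x$, with $w_a=\max_bc_b-c_a\in[0,\Delta]$. This gives $w(M)\ge wx-n\Delta/5$, and completing $M$ loses at most $\Delta$. Both $x$ and the completed assignment have coordinate sum $n$, so the cost bound follows.

For costs in $[1,K]$ we have $\mathrm{LP}\ge n$, which gives the upper bound on the ratio. For the lower bound, assign cost 1 to the set $Z$ of Theorem 3.5 and cost $K$ to all other arcs. Then $\mathrm{LP}=n$, and every asymmetric assignment uses at least $n/5$ arcs of cost $K$. ∎

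In particular, the asymptotic integrality gap for costs one and two is $6/5$. When only the support matters, the additive constant disappears.

**Corollary 4.3.** Let $D\subseteq A$ contain the support of a point $x\in Q$. This holds, for instance, if all indegrees and outdegrees in $D$ equal some $d\ge2$. Then $G$ has an asymmetric assignment with at least $4n/5$ arcs in $D$. The bound is sharp when 5 divides $n$.

*Proof.* In the regular case take $x=\frac1d\chi^D$. Let $M$ be a largest APA in the support of $x$. Theorem 3.2 with $w\equiv1$ gives $|M|\ge4n/5$. We are done unless $|N_0(M)|$ is 1 or 2.

In that case let $i$ be the last node of a path of $M$. We claim that $x_{ij}>0$ for some node $j$ on a cycle of $M$. Otherwise $N_0(M)=\{i,i'\}$ and $x_{ii'}=1$. Then $x_{i'i}=0$, both nodes are isolated in $M$, and $(i,i')$ can be added to $M$, a contradiction.

Replace the arc of $M$ entering $j$ by $(i,j)$. The new APA has the same size and at least four nodes outside its cycles. It can therefore be completed without deleting an arc. Sharpness follows from Theorem 3.5. ∎

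## 5. Relation to Earlier Work

The polytopes $P$ and $\tilde P$, their description through the conflict graph, and the odd CAT's are taken from Balas [1987]. For undirected graphs, worst-case comparisons of relaxations were developed by Goemans [1995]. Schalekamp, Williamson and van Zuylen [2011] proved the sharp ratio $10/9$ between optimal 2-matchings and the subtour relaxation for metric costs. We know of no earlier study of the distance from $\tilde Q$ to $\tilde P$.

The closest work is that of Kaplan, Lewenstein, Shafrir and Sviridenko [2005]. They round a solution of (1), (2) to two cycle covers without a common 2-cycle, and obtain a $2/3$-approximation for the maximum asymmetric traveling salesman problem. In additive terms, that ratio corresponds to $n/3$ in place of our $n/5$. The idea of passing to a multidigraph of degree two comes from their work.

Bläser, Ram and Sviridenko [2005] gave a $3/4$-approximation for the maximum weight asymmetric assignment. A ratio of $3/4$, even if measured against $Q$, would yield only $n/4$. Our guarantee is additive, so it does not imply theirs for all weights. For costs one and two, Bläser and Manthey [2005] gave a $4/3$-approximation, whereas Corollary 4.2 gives $6/5+1/n$ relative to the linear program.

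Mnich and Mömke [2013] exhibited a half-integral instance on five nodes with gap $6/5$ for the asymmetric traveling salesman problem with costs one and two. They also showed that there are infinitely many instances with at least this gap. Our lower bound example is of the same kind. The new results are the matching upper bound for asymmetric assignments, valid for all fractional points and all costs, and the description of the extremal half-integral points. Our upper bound does not apply to tours.

Proposition 2.1 gives a homomorphism from the conflict graph of a sparse set to the Petersen graph. Chen and Raspaud [2010] proved that such a homomorphism exists for triangle-free graphs of maximum average degree less than $5/2$. Extending colorings along threads is a standard technique in that area. Our conflict graphs can have average degree 3, so their theorem does not apply directly. The bound $14/5$ of Dvořák, Sereni and Volec [2013] on the fractional chromatic number of subcubic triangle-free graphs does apply, but gives $5/7$ in place of $4/5$ in Corollary 3.4.

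Finally, ordering the arcs at a vertex before rounding, as in Proposition 3.1(iii), adapts a device of Shmoys and Tardos [1993].

## 6. Conclusion

We have shown that the degree and 2-cycle constraints describe $\tilde P$ to within $\ell_1$-distance $n/5$. When 5 divides $n$, this distance is attained by points made up of the shortest odd closed alternating trails.

Three questions are not settled here. The first is whether the additive constants in Theorem 4.1 and Corollary 4.2 can be removed. The second is whether $\frac45\tilde Q\subseteq\tilde P$, which we have proved only for the points covered by Corollary 3.4. The third is whether adding the odd CAT inequalities lowers the coefficient $1/5$. By Theorem 3.5, those of length five already cut off every farthest half-integral point.
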